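\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{axiom}{Axiom}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Set}{\mathbf{Set}}
\newcommand{\Cont}{\mathbf{Cont}}
\newcommand{\Rand}{\mathbf{Rand}}
\newcommand{\Aut}{\mathit{Aut}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\val}{\mathit{val}}
\newcommand{\tr}{\mathit{tr}}

\title{Constraint satisfaction in Grothendieck toposes\\ and the Halpern--L\"auchli property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Przybylek showed that all solvable equivariant constraint satisfaction problems over a countable structure have equivariant solutions exactly when the automorphism group is extremely amenable. He recast this property as an axiom about toposes, Axiom~CSP, and asked which Grothendieck toposes satisfy it, and for which positive-existential theories the classifying topos does. We answer both questions for ordinary finite templates and instances with parameters, reading finite solvability in the internal logic.
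(1) A Grothendieck topos satisfies Axiom~CSP iff it satisfies the Boolean prime ideal theorem, iff it obeys De Morgan's law and any one of its sites without empty covers has a partition property of Halpern--L\"auchli type.
(2) For a countable positive-existential theory this happens iff its models amalgamate and it has finitely many countable positively closed models, each with an oligomorphic, extremely amenable automorphism group.
(3) The axiom holds in some non-atomic toposes in which atoms carry independent random labels. Behind this is a measurable compactness theorem: if almost every finite sample of a Borel relational structure on $[0,1]$ expands to a model of a countable universal relational theory, then a single Borel expansion works for almost every finite sample.
\end{abstract}

\section{Introduction}

A constraint satisfaction problem (CSP) asks for a homomorphism from a relational structure $V$, the \emph{instance}, to a structure $D$ over the same signature, the \emph{template}. The elements of $V$ are the variables, and the tuples in its relations are the constraints. Templates will always be finite. Instances that describe systems with unbounded data are infinite, and for them a solution supplied by the compactness theorem is of little use. One wants a solution that is as definable as the instance.

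Klin, Kopczy\'nski, Ochremiak and Toru\'nczyk \cite{KKOT} found such solutions for instances definable over $(\mathbb{Q},<)$ and deduced that solvability is decidable. Their method continues to yield algorithms \cite{HK}. Przybylek \cite{P} identified its scope among sets with atoms: it works over a countable structure exactly when the automorphism group is extremely amenable. He also stated the underlying principle in a form that makes sense in a topos. Informally, his \emph{Axiom~CSP} says that an instance has a solution as soon as its finite parts do.

\begin{example}[Ordering the atoms]
Take a Boolean variable for each pair of distinct atoms, and let the constraints say that the true variables form a linear order. Over atoms with equality only, no solution is equivariant, because a transposition reverses a pair. If the atoms carry distinct real labels, comparing the labels gives a solution.
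\end{example}

\begin{example}[Orienting a Borel graph]\label{e:orient}
Labels also create new instances. Let $G$ be a Borel graph on $[0,1]$ whose finite induced subgraphs have transitive orientations. Is there a Borel orientation that is transitive on almost every triple? Here the definability of a solution is a matter of measurability, and a fixed point theorem for an automorphism group does not address it.
\end{example}

The paper \cite{P} ends by asking which positive-existential theories have classifying toposes that satisfy Axiom~CSP and, more generally, which Grothendieck toposes satisfy it. We answer both questions. Outside Boolean toposes the axiom has several readings, and we use the following one: templates are ordinary finite structures, instances may depend on parameters, and finite solvability is read in the internal logic with Kuratowski finiteness. Our metatheory is ZFC.

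Section~\ref{s:sites} introduces the Halpern--L\"auchli property of a small category and reviews earlier work. In Section~\ref{s:axiom} we prove that Axiom~CSP is equivalent to the Boolean prime ideal theorem in every Grothendieck topos, and that both are equivalent to De Morgan's law together with the Halpern--L\"auchli property of a site (Theorem~\ref{t:main}). Any site without empty covers may be used. Section~\ref{s:theories} shows that for classifying toposes of countable geometric theories the criterion collapses to a condition on extremely amenable groups. Section~\ref{s:random} shows that it does not collapse in general. There we prove the measurable compactness theorem, which answers Example~\ref{e:orient} positively. We then determine for which homogeneous relational structures with strong amalgamation the topos of randomly labelled atoms satisfies Axiom~CSP.

\section{Sites and Ramsey properties}\label{s:sites}

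We orient arrows as in Ramsey theory, where $f\colon A\to B$ is a copy of $A$ in $B$. So a site is a small category $\K$ with a Grothendieck topology on $\K^{op}$, and sheaves are covariant functors $\K\to\Set$. For $x\in X(A)$ and $f\colon A\to B$ we write $fx$ for $X(f)(x)$. The sheaf associated with $\hom(A,-)$ is $\ell(A)$, and the constant sheaf on a set $D$ is $\Delta D$. We put $[n]=\{1,\dots,n\}$. For background on toposes see \cite{Elephant}.

\begin{definition}[Proper site]
A site is \emph{proper} if no object is covered by the empty sieve.
\end{definition}

Every Grothendieck topos has a proper site, obtained from any generating set of non-initial objects. Over a proper site the initial sheaf is the empty functor, and whatever holds locally at $A$ holds after at least one arrow out of $A$. In particular:
\begin{itemize}
\item $D\subseteq \Delta D(A)$, and every $t\in\Delta D(A)$ has $ft\in D$ for some $f$;
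\item if $S$ is a subfunctor of a sheaf $X$, the negation of the subsheaf generated by $S$ consists of those $x$ for which no $fx$ lies in $S$;
\item $S$ is dense, i.e.\ has empty negation, iff every $x$ has some $fx$ in $S$.
\end{itemize}

\begin{definition}[De Morgan topos]
A topos is \emph{De Morgan} if $\neg S\cup\neg\neg S=X$ for every subobject $S\subseteq X$.
\end{definition}

In a De Morgan topos every negation is complemented, and hence so is a finite union of negations. This gives the fact that we shall use:
\begin{equation}\label{eq:dm}
\text{a dense finite union of negations is the whole object.}\tag{DM}
\end{equation}

\begin{definition}[Ramsey property]
A category $\K$ has the \emph{Ramsey property} if for every finite non-empty $F\subseteq\hom(A,B)$ there is an object $C$ such that every colouring $\chi\colon\hom(A,C)\to 2$ is constant on $eF$ for some $e\colon B\to C$.
\end{definition}

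In our variant the colouring is allowed to select an extension $f$ of $A$, and only copies of $A$ that extend along $f$ must agree. The configuration to be found may depend on $f$.

\begin{definition}[Halpern--L\"auchli property]\label{d:hl}
A \emph{test} at an object $A$ assigns to every arrow $f\colon A\to A_f$ an object $B_f$ and a finite non-empty set $F_f\subseteq\hom(A_f,B_f)$. A colouring $\chi\colon\hom(A,C)\to2$ \emph{evades} the test if it is non-constant on $eF_ff$ for every $f$ and every $e\colon B_f\to C$. The category $\K$ has the \emph{Halpern--L\"auchli property} if for every object $A$ and every test at $A$ there is an object $C$ such that no colouring of $\hom(A,C)$ evades the test.
\end{definition}

\begin{example}[Amalgamation]\label{e:ap}
The Ramsey property implies the Halpern--L\"auchli property: use $f=\mathit{id}$. The converse holds if $\K$ has amalgamation. Indeed, given $F\subseteq\hom(A,B)$ and $f$, amalgamate a copy of $f$ to $B$ along each member of $F$. This yields $e_f\colon B\to B_f$ and $F_f$ with $F_ff=e_fF$, and an object that works for this test works for $F$.
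\end{example}

\begin{example}[Cohen reals]\label{e:cohen}
Let the objects be finite tuples of binary words. An arrow $(s_1,\dots,s_d)\to(t_1,\dots,t_n)$ is an injection $u\colon[d]\to[n]$ such that $t_{u(i)}$ extends $s_i$. An arrow $f$ selects a box in $(2^\omega)^d$, and a test asks for a monochromatic finite grid in that box, of a fineness depending on the box. The existence of such grids is the dense-matrix theorem of Halpern and L\"auchli \cite{HL}, which explains our terminology.
\end{example}

The link between partitions and the Boolean prime ideal theorem (BPIT) goes back to Halpern \cite{Halpern}. He took a maximal symmetric ideal and used Ramsey's theorem to show that it is prime. Halpern and L\'evy \cite{HLevy} did the same in Cohen's model using \cite{HL}; see \cite{Stefanovic} for the reverse derivation. Our proof of Theorem~\ref{t:suff} is a descendant of this argument. Blass \cite{Blass86} proved that a Ramsey property is necessary and sufficient for BPIT in permutation models. In \cite{Blass11} he connected this with the description of extreme amenability by Kechris, Pestov and Todorcevic \cite{KPT}. For symmetric extensions, Ransom \cite{Ransom} gives sufficient conditions, and Zapletal \cite{Zapletal} has recently built a model of BPIT without Vitali sets.

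The equivalence of BPIT and Axiom~CSP in Boolean toposes is proved in \cite{P}, and \cite{KTV} treats single templates over ZF. Hadek \cite{Hadek} characterises Ramsey categories by a form of K\H{o}nig's lemma, which is close to the presheaf case of our theorem. The weak Ramsey property of \cite{BBDK} resembles Definition~\ref{d:hl}, but there the arrow $f$ is fixed before the colouring is seen. Hrushovski's Ramsey theories \cite{Hrushovski} are a first-order relative of the theories in Section~\ref{s:theories}.

\section{The axiom in Grothendieck toposes}\label{s:axiom}

Let $\E$ be the topos of sheaves on a proper site with underlying category $\K$. A signature is any set of relation symbols of positive arity. A template is a finite structure in $\Set$.

\begin{definition}[Instance]
An \emph{instance} over an object of parameters $X$ is an arrow $V\to X$ together with a subobject $R^V$ of the fibre power $V^k_X$ for each $k$-ary symbol $R$. A \emph{solution} is an arrow $V\to\Delta D$ that maps each $R^V$ into $\Delta R^D$.
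\end{definition}

Equivalently, a solution is a partition of $V$ into subobjects $W_d$, $d\in D$, such that $R^V$ is disjoint from $W_{d_1}\times\dots\times W_{d_k}$ whenever $(d_1,\dots,d_k)\notin R^D$. Since $V^k_X\subseteq V^k$, an instance over $X$ is also an instance over $1$, with the same solutions. Each $V(A)$ is an ordinary structure, and arrows of $\K$ act by homomorphisms.

For $\bar d\in D^n$ let $\ok_{\bar d}\subseteq V^n$ interpret the formula ``$v_i\mapsto d_i$ is a partial homomorphism''. Its elements at $A$ are the tuples $\bar v$ such that, for every $f\colon A\to B$, the assignment $fv_i\mapsto d_i$ is a well-defined partial homomorphism from $V(B)$ to $D$. The tuples for which the assignment is not a partial homomorphism form a subfunctor, and $\ok_{\bar d}$ is its negation.

\begin{definition}[Solvability]
An instance is \emph{finitely solvable} if $V^n_X\subseteq\bigcup_{\bar d\in D^n}\ok_{\bar d}$ in $\E$ for all $n\geq1$. It is \emph{stagewise solvable} if every $V(A)$ has a homomorphism to $D$.
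\end{definition}

Finite solvability says, in the internal language of $\E/X$, that every Kuratowski-finite subset of $V$ carries a partial homomorphism. This is the joint totality of \cite[Section~3]{P}.

\begin{axiom}[CSP]
Every finitely solvable instance, over any object of parameters, has a solution.
\end{axiom}

\begin{axiom}[BPIT]
Every Boolean algebra in $\E$ that satisfies $\neg(0=1)$ has a homomorphism to $\Delta2$.
\end{axiom}

\begin{remark}
Parameters play the role of the finite sets of atoms that are named by constants in \cite{P}. Section~4 of that paper separates BPIT from two variants of Axiom~CSP. Its examples test solvability on \emph{global} finite or subfinite subobjects, so they concern different statements and do not conflict with Theorem~\ref{t:bpit}.
\end{remark}

\begin{lemma}\label{l:stage}
\begin{enumerate}
\item[(a)] A finitely solvable instance is stagewise solvable.
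\item[(b)] If $\E$ is De Morgan, a stagewise solvable instance is finitely solvable.
\item[(c)] If $V_0$ is a functor from $\K$ to structures and every $V_0(A)$ has a homomorphism to $D$, then its associated sheaf $V$ is stagewise solvable.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\bar v$ be a tuple in one fibre of $V(A)\to X(A)$. Some $f\bar v$ lies in some $\ok_{\bar d}$, so $v_i\mapsto d_i$ is a partial homomorphism on $V(A)$. By compactness each fibre has a homomorphism to $D$. No constraint meets two fibres, so $V(A)$ has one too.

(b) Let $\bar v\in V(A)^n$. For an arrow $f$ consider the set of those $\bar d$ for which $fv_i\mapsto d_i$ is a partial homomorphism. This set is finite and non-empty, and it can only shrink when $f$ is extended. Choose $f$ that makes it minimal. Then $f\bar v\in\ok_{\bar d}$ for each of its members $\bar d$. So $\bigcup\ok_{\bar d}$ is dense in $V^n$, and \eqref{eq:dm} applies.

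(c) Take finitely many distinct elements $v_i\in V(A)$ and finitely many constraints between them. Locally, and hence after some $f\colon A\to B$, the elements $fv_i$ have representatives $u_i\in V_0(B)$ that are subject to the same constraints in $V_0(B)$. Give $v_i$ the value of $u_i$ under a homomorphism $V_0(B)\to D$, and use compactness.
\end{proof}

\begin{theorem}[Axiom CSP implies De Morgan's law]\label{t:dm}
If $\E$ satisfies Axiom~CSP, then $\E$ is De Morgan.
\end{theorem}
\begin{proof}
Given $S\subseteq X$, consider $V=X\sqcup S\sqcup\neg S$ over $X$. Let $R_1$ link each element of the summand $S$ with its copy in $X$, and let $R_0$ do the same for $\neg S$. The template is $\{0,1\}$ with $R_i=\{(i,i)\}$.

The object $V^n_X$ is covered by fibre products of summands. A non-initial such product omits $S$ or omits $\neg S$. In the first case it lies in $\ok_{(0,\dots,0)}$, and in the second in $\ok_{(1,\dots,1)}$. So $V$ is finitely solvable. A solution splits $X$ as $X_0\sqcup X_1$ with $\neg S\subseteq X_0$ and $S\subseteq X_1$. Then $X_0\subseteq\neg S$ and $X_1\subseteq\neg\neg S$.
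\end{proof}

\begin{theorem}[Axiom CSP is equivalent to BPIT]\label{t:bpit}
Each of Axiom~CSP and Axiom~BPIT is equivalent to the statement
\begin{equation}\label{eq:s}
\text{every stagewise solvable instance has a solution.}\tag{S}
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{l:stage}(a), \eqref{eq:s} implies Axiom~CSP. The converse follows from Theorem~\ref{t:dm} and Lemma~\ref{l:stage}(b).

If a Boolean algebra $Q$ satisfies $\neg(0=1)$, then every $Q(A)$ is non-trivial. So $Q$, with the graphs of its operations as relations, is stagewise solvable for the template $2$. Hence \eqref{eq:s} implies BPIT.

Assume BPIT and let $V$ be stagewise solvable. Let $Q_0(A)$ be the algebra of clopen subsets of the non-empty compact space $\hom(V(A),D)$. This is a functor into non-trivial Boolean algebras. Sheafification is left exact and preserves the initial object, so the associated sheaf is a Boolean algebra with $\neg(0=1)$. We obtain a homomorphism $h\colon Q_0\to\Delta2$. Put
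\[
W_d(A)=\{v\in V(A): h(\{s: s(v)=d\})=1\}.
\]
The sets $\{s:s(v)=d\}$, $d\in D$, partition the unit of $Q_0(A)$, so the subobjects $W_d$ partition $V$. If $\bar v\in R^V(A)$ and $\bar d\notin R^D$, then the sets $\{s:s(v_i)=d_i\}$ have empty intersection, so $\bar v\notin\prod_iW_{d_i}(A)$. Thus $(W_d)$ is a solution.
\end{proof}

\begin{theorem}[Necessity of the partition property]\label{t:nec}
If $\E$ satisfies Axiom~CSP, then $\K$ has the Halpern--L\"auchli property.
\end{theorem}
\begin{proof}
Suppose that a test $(B_f,F_f)$ at $A$ can be evaded at every object $C$. Equip $V_0=\hom(A,-)$ with one relation for each $f$:
\[
R_f(C)=\{(egf)_{g\in F_f} : e\colon B_f\to C\}.
\]
In the template $\{0,1\}$ interpret $R_f$ as ``not all equal''. The homomorphisms from $V_0(C)$ to the template are exactly the evading colourings. By Lemma~\ref{l:stage}(c) and \eqref{eq:s} there is a homomorphism $V_0\to\Delta2$.

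Let $t\in\Delta2(A)$ be the image of $\mathit{id}_A$, and choose $f$ such that $ft$ is a constant $i$. The tuple $(gf)_{g\in F_f}\in R_f(B_f)$ is then sent to the constant tuple $(i,\dots,i)$. This is impossible, since $B_f$ is not covered by the empty sieve.
\end{proof}

\begin{theorem}[Sufficiency of the partition property]\label{t:suff}
If $\E$ is De Morgan and $\K$ has the Halpern--L\"auchli property, then $\E$ satisfies Axiom~CSP.
\end{theorem}
\begin{proof}
We prove \eqref{eq:s}. Let $V$ be stagewise solvable. A \emph{system} is a family of non-empty closed sets $Z(A)\subseteq\hom(V(A),D)$ such that $s\circ V(f)\in Z(A)$ for all $f\colon A\to B$ and $s\in Z(B)$. All homomorphisms form a system. By compactness the intersection of a chain of systems is a system, so there is a minimal system $Z$.

For $v\in V(A)$ put $\val(v)=\{s(v):s\in Z(A)\}$. Then $\emptyset\neq\val(fv)\subseteq\val(v)$. Call $v$ \emph{decided} if $\val(v)$ is a singleton.

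\medskip\noindent\emph{Claim. For every $v\in V(A)$ some $fv$ is decided.}

Suppose not. After replacing $v$ by a suitable $fv$, we may assume that all sets $\val(fv)$ are equal to one set $P$ with at least two elements. Split $P$ into non-empty parts $P_0$ and $P_1$.

Let $w=fv\in V(A')$ and $i\in\{0,1\}$. The sets
\[
Z'(B)=\{s\in Z(B): s(gw)\notin P_i\text{ for all }g\colon A'\to B\}
\]
are closed and compatible with arrows, and $Z'(A')\neq Z(A')$. By minimality some $Z'(B)$ is empty. By compactness there is a finite non-empty $F\subseteq\hom(A',B)$ such that
\begin{equation}\label{eq:hit}
\text{every $s\in Z(B)$ takes a value in $P_i$ on $Fw$.}
\end{equation}

Now fix $f\colon A\to A_f$. Apply \eqref{eq:hit} to $fv$ with $i=0$, obtaining $F\subseteq\hom(A_f,B)$. Pick $g\in F$ and apply \eqref{eq:hit} to $gfv$ with $i=1$, obtaining $F'\subseteq\hom(B,B_f)$. Put $F_f=F'F$, and let $s\in Z(B_f)$. Then $s$ takes a value in $P_1$ on $F'gfv$. For any $g'\in F'$ it takes a value in $P_0$ on $g'Ffv$, because $s\circ V(g')\in Z(B)$. So $s$ meets both parts on $F_ffv$.

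We have defined a test at $A$. Given any object $C$, pick $s\in Z(C)$ and colour $h\colon A\to C$ by the index $i$ with $s(hv)\in P_i$. For every $e\colon B_f\to C$ we have $s\circ V(e)\in Z(B_f)$, so this colouring evades the test. This contradicts the Halpern--L\"auchli property and proves the claim.

\medskip
Let $W_d$ consist of those $v$ for which no $fv$ is decided with a value other than $d$. This is a negation in $\E$, and it contains every element decided with value $d$. By the claim, the $W_d$ are pairwise disjoint and their union is dense. By \eqref{eq:dm} they partition $V$.

Finally, let $\bar v\in R^V(A)$ with $v_i\in W_{d_i}(A)$. Repeated use of the claim gives $f\colon A\to B$ such that every $fv_i$ is decided, necessarily with value $d_i$. Any $s\in Z(B)$ shows that $\bar d\in R^D$. So $(W_d)$ is a solution.
\end{proof}

\subsection{Characterisation theorems}

\begin{theorem}[Characterisation theorem]\label{t:main}
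For a Grothendieck topos $\E$ the following are equivalent:
\begin{enumerate}
\item $\E$ satisfies Axiom~CSP;
\item $\E$ satisfies Axiom~BPIT;
\item $\E$ is De Morgan and some proper site for $\E$ has the Halpern--L\"auchli property;
\item $\E$ is De Morgan and every proper site for $\E$ has the Halpern--L\"auchli property;
\item $\E$ is De Morgan and its subtopos $\E_{\neg\neg}$ of double-negation sheaves satisfies Axiom~CSP.
\end{enumerate}
\end{theorem}
\begin{proof}
Conditions (1)--(4) are equivalent by Theorems~\ref{t:dm}--\ref{t:suff}. A proper site presents $\E$ as a dense subtopos of $\Set^\K$. Hence $\E_{\neg\neg}$ is the topos of sheaves on the same category for the dense topology. This site is proper and its topos is Boolean. So $\E_{\neg\neg}$ satisfies Axiom~CSP iff $\K$ has the Halpern--L\"auchli property.
\end{proof}

\begin{example}[Sets with atoms]\label{e:atoms}
Let $G$ be the automorphism group of a countable structure. The topos $\Cont(G)$ of continuous $G$-sets is Boolean. For $\K$ take the opposite of the category of the $G$-sets $G/H$ with $H$ open. It has amalgamation, so the criterion is its Ramsey property, which is equivalent to extreme amenability of $G$ \cite[Section~4]{KPT}. This is the theorem of \cite{Blass11,P}.
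\end{example}

\begin{example}[Locales and presheaves]
A poset has the Halpern--L\"auchli property trivially. So a localic topos satisfies the axioms iff it is De Morgan; compare Gleason's theorem on projective spaces \cite{Gleason} and \cite{BB}. The topos $\Set^\K$ is De Morgan iff $\K$ has amalgamation \cite{Johnstone}. So it satisfies the axioms iff $\K$ has amalgamation and the Ramsey property.
\end{example}

The axioms above ask for global solutions, which correspond to equivariant ones. If the existential quantifier is also read internally, we get a weaker statement, which corresponds to finitely supported solutions. Say that Axiom~CSP holds \emph{locally} if every finitely solvable instance over $X$ has a solution after pulling back along some epimorphism $Y\to X$.

\begin{theorem}[Local characterisation]
Let $\E$ be given by a proper site on $\K$. Axiom~CSP holds locally in $\E$ iff $\E$ is De Morgan and the terminal object is covered by those $\ell(A)$ for which the coslice $A/\K$ has the Halpern--L\"auchli property.
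\end{theorem}
\begin{proof}
The slice $\E/\ell(A)$ has a proper site on $A/\K$, and slices of De Morgan toposes are De Morgan. So if $\E$ is De Morgan, $A/\K$ has the Halpern--L\"auchli property iff $\E/\ell(A)$ satisfies Axiom~CSP. Call such objects $A$ good. If the good objects cover $1$, take $Y=\bigsqcup_{A\text{ good}}X\times\ell(A)$.

Conversely, suppose that the axiom holds locally. The proof of Theorem~\ref{t:dm} gives De Morgan's law after pulling back along an epimorphism, which suffices. For every $A$ that is not good, choose a Boolean algebra $\pi_A\colon V_A\to\ell(A)$ that refutes BPIT in $\E/\ell(A)$. Regard these algebras as instances for the template $2$. By Lemma~\ref{l:stage}, their coproduct $V$ is finitely solvable over $1$. So there are an epimorphism $Y\to1$ and a solution $\sigma\colon Y\times V\to\Delta2$.

If $A$ is not good, there is no arrow $y\colon\ell(A)\to Y$, since otherwise $v\mapsto\sigma(y\pi_Av,v)$ would solve $V_A$. Hence $Y$, and therefore $1$, is covered by good objects.
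\end{proof}

For $\Cont(G)$ this says that some open subgroup of $G$ is extremely amenable, in agreement with \cite{Blass86,Blass11}.

\section{The case of classifying toposes}\label{s:theories}

Let $T$ be a \emph{countable} geometric theory, by which we mean a single-sorted theory with countably many symbols and axioms. We call $T$ \emph{positive-existential} (or coherent) if all disjunctions in its axioms are finite. Countable models may be finite or empty. The classifying topos is $\Set[T]$.

\begin{definition}[Cells]
A geometric formula $\alpha(\bar x)$ consistent with $T$ is a \emph{cell} if, modulo $T$, it has a geometric complement and any two geometric formulas consistent with $\alpha$ are jointly consistent with $\alpha$. The theory \emph{splits into cells} if every finite tuple in every model satisfies a cell. A model of such a theory is \emph{generic} if every tuple, including the empty one, satisfies all geometric formulas consistent with its cell.
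\end{definition}

Two cells are either equivalent or inconsistent with each other. We use two published results.
\begin{itemize}
\item A countable geometric theory is complete for its countable models \cite{MR}.
\item Suppose that, modulo a geometric theory, every formula is a disjunction of minimal consistent formulas and every sentence is equivalent to truth or falsity. Let $M$ be a model in which every minimal formula defines exactly one orbit of $\Aut(M)$. Then the theory is classified by $\Cont(\Aut(M))$ \cite{Caramello16}. The coherent case is in \cite{BS}.
\end{itemize}
For earlier work on De Morgan's law in classifying toposes and its relation to amalgamation see \cite{Caramello09}.

\begin{lemma}\label{l:cells}
For countable $T$, the topos $\Set[T]$ is De Morgan iff $T$ splits into cells.
\end{lemma}
\begin{proof}
Let $S_n$ be the space of positive-existential types of $n$-tuples in models of $T$. Its topology has a countable base given by positive-existential formulas. By completeness, its open sets are the subobjects of the $n$-th power of the universal model. These subobjects generate the topos, and pullbacks preserve negations and unions. So $\Set[T]$ is De Morgan iff in each $S_n$ the closures of open sets are open. The cells are the irreducible clopen subsets of $S_n$. If they cover $S_n$, the closure of an open set is the union of the cells that it meets, and so is open.

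Conversely, suppose that closures of open sets are open. Then disjoint open sets have disjoint closures. Let $O_1\supseteq O_2\supseteq\cdots$ be a base of open neighbourhoods of a point $p$. If the closures $\overline{O_m}$ do not stabilise, we may assume that they decrease strictly. The open sets $O_m\setminus\overline{O_{m+1}}$ are then non-empty and pairwise disjoint. Their unions over even and over odd $m$ both have $p$ in the closure, which is a contradiction.

So the closures stabilise at the least clopen neighbourhood of $p$. This set has no proper non-empty clopen subset, so each of its non-empty open subsets is dense in it. Hence it is a cell.
\end{proof}

\begin{theorem}[Countable geometric theories]\label{t:geom}
Let $T$ be a countable geometric theory. Then $\Set[T]$ satisfies Axiom~CSP iff $T$ splits into cells and every countable generic model of $T$ has an extremely amenable automorphism group. In that case $\Set[T]_{\neg\neg}$ is the coproduct of the toposes $\Cont(\Aut(M))$ over the isomorphism types of these models.
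\end{theorem}
\begin{proof}
By Theorem~\ref{t:dm} and Lemma~\ref{l:cells} we may assume that $T$ splits into cells. There are countably many cells, since each $S_n$ has a countable base. Obtain $T'$ from $T$ by adding the axioms $\alpha\vdash\varphi$, where $\alpha$ is a cell and $\varphi$ is a positive-existential formula consistent with $\alpha$. The theory $T'$ is countable, and its models are the generic models of $T$.

Each inclusion $\alpha\wedge\varphi\subseteq\alpha$ is dense, so the subtopos $\Set[T']$ contains $\Set[T]_{\neg\neg}$. Modulo $T'$ every geometric formula is a disjunction of cells, so $\Set[T']$ is Boolean. A dense Boolean subtopos is the double-negation subtopos. Hence $\Set[T']=\Set[T]_{\neg\neg}$.

This topos is the coproduct of the toposes $\Set[T'+\alpha]$, where $\alpha$ ranges over the cells without free variables. Each $T'+\alpha$ is consistent by density, so it has a countable model $M$. Being generic, $M$ realises every cell consistent with $\alpha$.

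Suppose that tuples $\bar a$ and $\bar b$ in generic models lie in the same cell $\gamma$, and that $\bar ac$ lies in a cell $\beta$. Then $\exists y\,\beta$ is consistent with $\gamma$, so it holds of $\bar b$. By back and forth, $M$ is the unique countable model of $T'+\alpha$, and its cells are orbits. Therefore $\Set[T'+\alpha]\simeq\Cont(\Aut(M))$.

A coproduct of toposes is the product of the underlying categories, so it satisfies Axiom~CSP iff each summand does. Theorem~\ref{t:main}(5) and Example~\ref{e:atoms} finish the proof.
\end{proof}

A model of a positive-existential theory is \emph{positively closed} if every homomorphism from it to a model reflects positive-existential formulas. This holds iff all its tuples have maximal types. Every model maps to a positively closed one, and for a countable theory a countable model maps to a countable one \cite{BYP}. A permutation group is \emph{oligomorphic} if it has finitely many orbits on $n$-tuples for each $n$.

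\begin{theorem}[Positive-existential theories]\label{t:pe}
Let $T$ be a countable positive-existential theory. Then $\Set[T]$ satisfies Axiom~CSP iff all of the following hold:
\begin{enumerate}
\item the category of models of $T$ and homomorphisms has amalgamation;
\item $T$ has finitely many countable positively closed models up to isomorphism, and their automorphism groups are oligomorphic;
\item these groups are extremely amenable.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{t:geom} it suffices to show that $T$ splits into cells iff (1) and (2) hold, and that the generic models are then the positively closed ones.

Suppose that $T$ splits into cells. Each $S_n$ is compact, so it has finitely many cells. By compactness, the formulas consistent with a cell form the unique maximal type in it. So a model is generic iff it is positively closed, and (2) follows from the back and forth argument above.

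For (1), take homomorphisms $M\to M_1$ and $M\to M_2$. We may assume that $M_1$ and $M_2$ are positively closed. Homomorphisms preserve cells, so the two images of any tuple of $M$ have the same type. Therefore the union over $M$ of the positive diagrams of $M_1$ and $M_2$ is finitely satisfiable in $M_2$. A model of this union and of $T$ is an amalgam.

Conversely, assume (1) and (2). By (2) there are finitely many maximal $n$-types $p_1,\dots,p_m$. The closure of the point $p_j$ in $S_n$ is $\{q:q\subseteq p_j\}$, and these irreducible closed sets cover $S_n$. Suppose that the type of $\bar a\in M^n$ is contained in both $p_i$ and $p_j$. By compactness there are two homomorphisms out of $M$ under which $\bar a$ comes to realise $p_i$ and $p_j$ respectively. In an amalgam it realises both, so $i=j$. The closures are thus pairwise disjoint. Hence they are open, and they are cells.
\end{proof}

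So for countable positive-existential theories, Axiom~CSP forces the positively closed models to be $\omega$-categorical or finite, in addition to forcing the Ramsey property.

\section{The case of random atoms}\label{s:random}

We now turn to toposes for which the Halpern--L\"auchli property does not come from an extremely amenable group in the manner of Theorem~\ref{t:geom}. Let $I=[0,1]$. All measures on powers of $I$ are Lebesgue measures.

\subsection{Measurable solutions}

Finding an expansion of a structure that satisfies a universal theory is a CSP. The variables are the new atomic facts, and the constraints are the instances of the axioms.

\begin{theorem}[Measurable compactness]\label{t:meas}
Let $L\subseteq L'$ be countable relational signatures, let $T$ be a set of universal first-order $L'$-sentences, and let $\mathcal B$ be an $L$-structure on $I$ with Borel relations. The following are equivalent:
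\begin{enumerate}
\item for every $n$ and almost every $x\in I^n$, the substructure on $\{x_1,\dots,x_n\}$ has an expansion that satisfies $T$;
\item $\mathcal B$ has an expansion by Borel relations in which, for every $n$ and almost every $x\in I^n$, the substructure on $\{x_1,\dots,x_n\}$ satisfies $T$.
\end{enumerate}
\end{theorem}

The case of linear extensions of a partial order is essentially the theorem of Hladk\'y, M\'ath\'e, Patel and Pikhurko \cite{HMPP}. Friedman's Borel completeness theorems \cite{Steinhorn} are similar in spirit, but they build a new structure, whereas here a given one is expanded. The words ``almost every'' cannot be dropped from (2), even if they are dropped from (1): the graph of an irrational rotation is bipartite and has no Borel $2$-colouring.

The first two steps of the proof are standard in the theory of dense limits \cite{Austin}. They use the Aldous--Hoover theorem \cite[Theorem~7.22]{Kallenberg}, which reads as follows. Let $(Y_\iota)$ be a random array with values in a standard Borel space, indexed by the injections $\iota\colon[k]\to\mathbb N$ for all $k$. If its law is invariant under finite permutations of $\mathbb N$, then it has the same law as an array $\Phi_k((\xi_{\iota(S)})_{S\subseteq[k]})$, where the $\Phi_k$ are Borel and the $\xi_S$, for finite $S\subseteq\mathbb N$, are independent and uniform in $I$.

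\begin{proof}
Only (1)$\Rightarrow$(2) needs an argument. For a sequence $x$ of distinct reals, write $x^*\mathcal B$ for the structure that $\mathcal B$ induces on the index set. Call an $L'$-structure on the index set \emph{correct for $x$} if it expands $x^*\mathcal B$ and satisfies $T$.

\emph{Step 1: an exchangeable solution.}
The $L'$-structures on $[n]$ form a compact metrisable space. The set of pairs $(x,M)$ with $M$ correct for $x$ is Borel and has compact sections. So we can choose a correct $M$ in a Borel way for almost every $x\in I^n$. Sample $x$ uniformly, make this choice, and apply a uniformly random permutation of $[n]$ to the pair $(x,M)$. Let $\nu_n$ be the resulting law.

Along a subsequence, the restrictions of $\nu_n$ to $[m]$ converge weakly for each $m$. The limits define an exchangeable pair $(x,M)$ on $\mathbb N$ in which the $x_i$ are independent and uniform. Satisfying $T$ is a closed condition, so $M\models T$ almost surely.

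The marginal on $I^m$ is the same for all $n\geq m$. Approximating indicators in $L^1$ by continuous functions, we see that the measures converge on every set $E\times Z$ with $E$ Borel and $Z$ clopen. A disagreement between $M$ and $x^*\mathcal B$ on one atomic $L$-fact is a union of two such sets, and it is null for each $\nu_n$. Hence $M$ is almost surely correct for $x$.

\emph{Step 2: a randomised local rule.}
Apply the Aldous--Hoover theorem to the array $(x\circ\iota,\iota^*M)$. Almost surely its entries come from a single correct pair $(x,M)$ in which the sequence $x$ is equidistributed. Fix a value of $\xi_\emptyset$ for which this still holds almost surely. Then $x_i=\varphi(\xi_{\{i\}})$ for a Borel map $\varphi$, and equidistribution shows that $\varphi$ preserves measure.

By disintegration there is a Borel $\psi\colon I^2\to I$ such that, for independent uniform $x$ and $\eta$, the pair $(x,\psi(x,\eta))$ has the law of $(\varphi(\xi),\xi)$. Substitute $\psi(x_i,\eta_{\{i\}})$ for $\xi_{\{i\}}$, and rename the other $\xi_S$ as $\eta_S$. We obtain Borel maps $\Psi_k$ with the following property. For every $n$, and all $(x,(\eta_S)_{\emptyset\ne S\subseteq[n]})$ outside a Borel null set $N_n$, there is a structure $M$ on $[n]$ that is correct for $x$ and satisfies
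\begin{equation}\label{eq:local}
\iota^*M=\Psi_k\bigl(x\circ\iota,(\eta_{\iota(S)})_{\emptyset\neq S\subseteq[k]}\bigr)\quad\text{for every injection }\iota\colon[k]\to[n].
\end{equation}

\emph{Step 3: removing the randomness.}
We replace the $\eta_S$ by functions of the labels. They cannot remain independent, but to avoid a null set absolute continuity is enough.

Let $c$ be a Borel injection from the non-empty finite subsets of $I$ into $(0,1]$, and let $\beta$ be a Brownian motion. For $x\in I^n$ with distinct entries put
\[
\eta^\beta_S(x)=\beta\bigl(c(\{x_i:i\in S\})\bigr)\bmod 1 .
\]
For fixed $x$, the $2^n-1$ times at which $\beta$ is evaluated are distinct and positive. So the values form a non-degenerate Gaussian vector, and the law of $\eta^\beta(x)$ is absolutely continuous. For almost every $x$ the section of $N_n$ at $x$ is null, and then $(x,\eta^\beta(x))\notin N_n$ almost surely. Brownian motion is jointly measurable in the path and the time. By Fubini's theorem there is therefore one continuous path $\beta$ such that $(x,\eta^\beta(x))\notin N_n$ for every $n$ and almost every $x\in I^n$.

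Now define the new relations. Given a tuple of reals, list its distinct entries increasingly as $y=(y_1,\dots,y_k)$, and read the truth value off the structure $\Psi_k(y,\eta^\beta(y))$. These relations are Borel. We have $\eta^\beta_S(x\circ\iota)=\eta^\beta_{\iota(S)}(x)$. So by \eqref{eq:local} the expansion induces a correct structure on almost every finite sample.
\end{proof}

The theorem applies to solutions obtained from the axiom of choice. This gives a partition theorem with no measurability hypothesis.

\begin{corollary}[Borel imitation of arbitrary colourings]
Let $\chi\colon I^d\to D$ be any function into a finite set. There is a Borel $\chi'\colon I^d\to D$ such that, for every $n$, each Borel set $W\subseteq I^n$ of positive measure contains a point $x$ with $\chi=\chi'$ on $\{x_1,\dots,x_n\}^d$.
\end{corollary}
\begin{proof}
For a pattern $\pi\colon[n]^d\to D$, let $P_\pi\subseteq I^n$ be the set of tuples on which $\chi$ has pattern $\pi$. Let $E_\pi\supseteq P_\pi$ be a Borel set of least measure. Take the sets $E_\pi$ as the relations of $\mathcal B$. Let $T$ say that $\chi'$ is a colouring and that every tuple on which $\chi'$ has pattern $\pi$ lies in $E_\pi$. The function $\chi$ witnesses condition (1) of Theorem~\ref{t:meas}, so we get a Borel $\chi'$.

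On some Borel subset of $W$ of positive measure, $\chi'$ has a fixed pattern $\pi$. Almost all of this subset lies in $E_\pi$, so it meets $P_\pi$.
\end{proof}

\subsection{Toposes of randomly labelled atoms}

Let $\mathcal A$ be a countable homogeneous structure in a countable relational signature, and suppose that its age $\mathcal C$ has strong amalgamation. Let $\mathcal C^<$ be the class of all members of $\mathcal C$ equipped with arbitrary linear orders.

\begin{definition}[Random atoms]
The objects of $\K(\mathcal A)$ are the pairs $(A,E)$, where $A\in\mathcal C$ and $E\subseteq I^A$ is a Borel set of positive measure. (To make the category small, take universes of the form $[n]$.) An arrow $(A,E)\to(B,E')$ is an embedding $u\colon A\to B$ such that $x\circ u\in E$ for almost every $x\in E'$. The topos of sheaves for the dense topology is $\Rand(\mathcal A)$.
\end{definition}

This is a measure analogue of Example~\ref{e:cohen}. The site is proper and the topos is Boolean.

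The \emph{trace} $\tr(f)$ of an arrow $f\colon(A,E)\to(A',E')$ is the set of $x\in I^A$ over which the fibre of $E'$ has positive measure. It is a Borel set of positive measure. If two arrows out of $(A,E)$ have traces that overlap in positive measure, then they can be amalgamated. To see this, take a strong amalgam of the two structures over $A$, and the set of labellings whose restrictions lie in the two given sets. This set has positive measure by Fubini's theorem.

If $A$ is non-empty, every trace can be split into two sets of positive measure, so every non-zero subobject of $\ell(A,E)$ splits. Thus for non-empty $\mathcal A$ the topos $\Rand(\mathcal A)$ is not atomic. In particular, it is not a coproduct of toposes $\Cont(G)$.

\begin{theorem}[Axiom CSP for random atoms]\label{t:rand}
For $\mathcal A$ as above, $\Rand(\mathcal A)$ satisfies Axiom~CSP iff $\mathcal C^<$, with embeddings as arrows, has the Ramsey property.
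\end{theorem}
\begin{proof}
\emph{Sufficiency.} We verify the Halpern--L\"auchli property. Suppose that some test at $(A,E)$ can be evaded at every object. Write its objects as $(B_f,E_f)$ and put $H_f=F_ff$, regarded as a set of embeddings $A\to B_f$. There are countably many shapes $(B_f,H_f)$. So there is a countable set $\Gamma$ of arrows such that each $E_f$ is covered, up to a null set, by the sets $E_{f'}$ with $f'\in\Gamma$ of the same shape as $f$.

Let $\mathcal B$ have the relations $E_f$, $f\in\Gamma$. Add one symbol for a colouring $\chi\colon I^A\to2$. Let $T$ say, for each $f\in\Gamma$, that if $x\in E_f$ has distinct entries then the values $\chi(x\circ u)$, $u\in H_f$, are not all equal.

We check condition (1) of Theorem~\ref{t:meas}. Almost every $x\in I^n$ has distinct entries in $(0,1)$ and has the following property: whenever $f\in\Gamma$, $\iota\colon B_f\to[n]$ is injective and $x\circ\iota\in E_f$, the point $x\circ\iota$ is a Lebesgue density point of $E_f$. Fix such an $x$. We must colour the injections $A\to[n]$ so that none of the corresponding sets $\iota H_f$ is monochromatic. There are finitely many such sets, say $\iota_jH_{f_j}$ for $j\le r$.

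Choose $B\in\mathcal C$ that is a union of disjoint copies of the $B_{f_j}$. Let $\iota\colon B\to[n]$ be the union of the $\iota_j$, and order $B$ so that $\iota$ is non-decreasing. Apply the Ramsey property once for each ordering of $A$. This gives an ordered $C_0\in\mathcal C$ such that, for every colouring of the embeddings $A\to C_0$ with $2^{n^{|A|}}$ colours, there is an ordered embedding $e\colon B\to C_0$ for which the colour of $eu$ depends only on the order that $u\colon A\to B$ induces on $A$.

Next we use a product construction, as in \cite{Bodirsky}. Duplicating one vertex at a time by strong amalgamation, we find $C\in\mathcal C$ on $C_0\times[n]$ such that every section of the projection to $C_0$ is an embedding. Let $E'$ be the set of those $y\in I^C$ for which $y\circ(e,\iota_j)\in E_{f_j}$ for all $j$ and all embeddings $e\colon B_{f_j}\to C_0$. Choose the numbers $y_{(c,i)}$ independently and uniformly within $\varepsilon$ of $x_i$. By the choice of $x$, each of these finitely many conditions holds with probability tending to $1$ as $\varepsilon\to0$. So $E'$ has positive measure.

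Take a colouring $\kappa$ that evades the test at $(C,E')$, and extend it arbitrarily to all embeddings $A\to C$. Colour each embedding $u\colon A\to C_0$ by the vector $(\kappa(u,\tau))_{\tau\colon A\to[n]}$, and take $e\colon B\to C_0$ as above. For $u\in H_{f_j}$ the map $\tau=\iota u$ is injective, so it determines the order that $u$ induces on $A$. Hence $\kappa(eu,\iota u)$ depends only on $\tau$. Take this value as the colour of $\tau$, and colour the remaining injections arbitrarily. The restriction of $(e,\iota)$ to $B_{f_j}$ is an arrow $(B_{f_j},E_{f_j})\to(C,E')$, so no set $\iota_jH_{f_j}$ is monochromatic. This proves condition (1).

Theorem~\ref{t:meas} now gives a Borel colouring $\chi$. By the choice of $\Gamma$, for \emph{every} arrow $f$ and almost every $x\in E_f$, the values $\chi(x\circ u)$, $u\in H_f$, are not all equal. Let $E''\subseteq E$ be a Borel set of positive measure on which $\chi$ is constant, and let $f\colon(A,E)\to(A,E'')$ be the identity embedding. For almost every $x\in E_f$, all the points $x\circ u$ with $u\in H_f$ lie in $E''$. This is a contradiction, and Theorem~\ref{t:main} applies.

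\emph{Necessity.} Suppose that ordered structures $A$ and $B$ refute the Ramsey property. Let $H$ be the set of ordered embeddings $A\to B$, and let $O_A$ and $O_B$ be the sets of increasing labellings. On the functor $\hom((A,O_A),-)$ impose the constraint ``not all equal'' on $eH$ for every arrow $e$ out of $(B,O_B)$.

Given $(C,E')$, order $C$ so that the increasing labellings meet $E'$ in positive measure. All arrows from $(A,O_A)$ and $(B,O_B)$ to $(C,E')$ preserve this order, so the failure of the Ramsey property solves the constraints at this stage. If Axiom~CSP holds, Lemma~\ref{l:stage}(c) and \eqref{eq:s} give a solution. Let $t\in\Delta2(A,O_A)$ be its value at the identity.

Let $E_i$ be the essential union of the traces of the arrows $f$ with $ft=i$. Arrows with different values cannot be amalgamated, so $E_0\cap E_1$ is null. Choose a Borel $\chi\colon O_A\to2$ that equals $i$ almost everywhere on $E_i$. By Ramsey's theorem, every sufficiently long increasing tuple has a subtuple of length $|B|$ that is homogeneous for $\chi$. Hence for some $i$ the set
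\[
E^*=\{x\in O_B:\chi(x\circ u)=i\text{ for all }u\in H\}
\]
has positive measure. Choose an arrow $g$ out of $(B,E^*)$ such that $gut$ is a constant for every $u\in H$. Up to a null set, $\tr(gu)$ lies in $\chi^{-1}(i)$, so all these constants are equal to $i$. This violates the constraint on $gH$.
\end{proof}

\begin{example}
Axiom~CSP fails for equivariant sets over atoms with equality. By Ramsey's theorem it holds once the atoms are randomly labelled. The same is true of the random graph and the universal homogeneous triangle-free graph, by the Ne\v{s}et\v{r}il--R\"odl theorem \cite{NR}.

Random labels do not suffice for an equivalence relation with infinitely many infinite classes. Colour an inequivalent pair $a<b$ by comparing the least elements of the two classes. Then no triple $a<b<c$ with $a\sim c\not\sim b$ is monochromatic, so $\mathcal C^<$ is not Ramsey.
\end{example}

\section{Conclusions and further work}

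For ordinary finite templates, with parameters and with finite solvability read internally, Axiom~CSP is equivalent to BPIT in every Grothendieck topos. It separates into De Morgan's law and a partition property that depends only on the category underlying a proper site. For countable geometric theories the partition property comes down to the extremely amenable groups of \cite{P}. Randomly labelled atoms show that this is not so in general.

We have not treated templates whose relations are arbitrary, non-complemented subobjects, nor the variants of \cite[Section~4]{P} that refer to global finite subobjects. Two further questions seem worth pursuing. For countable categories the Halpern--L\"auchli property is coanalytic, since it quantifies over all tests. Is it complete coanalytic? And which exchangeable random structures can replace independent labels in Theorems~\ref{t:meas} and~\ref{t:rand}?

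\end{document}
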